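# The price of determinism for robust independent sets on interval graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be gained, in robust maximum weighted independent-set problems on interval graphs, by drawing the solution at random. Suppose that the scenarios are finitely many non-negative integer weight vectors, of rank $r$ and with largest entry $w_{\max}$. We prove that every lottery is matched by a single independent set, in all scenarios at once, up to a loss of $(r-1)w_{\max}$. The coefficient $r-1$ is best possible for every $r$, both for absolute robustness and for min-max regret. For explicitly listed scenarios, a linear program therefore confines the optimal value to an interval of length $(r-1)w_{\max}$. When the number of scenarios is unbounded, achieving length $(1-\varepsilon)r\,w_{\max}$ is NP-hard for every fixed $0<\varepsilon<1$, even for 0/1 weights on star forests. Finding an independent set that meets the bound is in PPAD, and a loss of $O(r^2\log(2r))\,w_{\max}$, independent of the size of the graph, can be achieved in polynomial time.

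**Keywords:** robust optimization; interval graphs; independent set; integrality gap; additive approximation; fixed points.

## 1 Introduction

Choosing non-overlapping time slots of largest total value is a maximum weighted independent-set problem on an interval graph. An example is the purchase of television slots by an advertiser who does not know the audience figures in advance [13]. Talla Nobibon and Leus [15] describe such uncertainty by a set of $k$ scenarios and consider the absolute robustness and min-max regret criteria. They show that both problems are NP-hard for $k=2$, pseudo-polynomially solvable for constant $k$, and strongly NP-hard in general. Kasperski and Zieliński [9] prove that, for unbounded $k$, the first problem admits no multiplicative approximation unless P = NP. Both problems become linear programs if the decision maker may use a *lottery* over solutions and is judged by the expected weight in each scenario. This model is studied by Mastin et al. [11], who show that randomization divides the optimal regret by at most $k$.

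An advertiser who runs a single campaign has to commit to one schedule, and we ask what this commitment costs. The answer depends neither on the length of the horizon nor on the number of channels. If the scenario vectors have rank $r\le k$, the cost is at most the weight of $r-1$ slots, and no smaller bound holds. This also determines, asymptotically in $r$, the additive approximability of the optimal values of the problems in [15]. The linear relaxation is accurate to within $r-1$ times the largest weight, and any constant-factor improvement is NP-hard. For constructing a solution, we place the exact bound in PPAD and obtain a weaker bound in polynomial time.

The closest results that we know of concern paths, matchings and matroids. Aharoni et al. [1] find an independent set in a path that contains nearly half of each class of a vertex partition. Grandoni et al. [7] round fractional matchings under $k$ budgets with a loss of $O(k^2)$ elements. As reported in [3], two recent manuscripts reduce this loss to $7k/3$ for bipartite matchings and obtain $6k+3$ for matroid intersection, in polynomial time for fixed $k$. For objectives with disjoint supports, Balasubramanian et al. [3] achieve a logarithmic loss in the same two settings. These results do not cover interval graphs, and Proposition 3 shows that the last one does not extend to them. Our bound has the exact constant, and our algorithm is polynomial even when $k$ is part of the input.

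The main proof looks for a fixed point in the simplex of scenario weights, a classical device in equilibrium theory and fair division [6, 16]. Its new ingredient is a way of splicing nearly optimal schedules that varies continuously and costs at most one vertex per cut. The algorithm builds on ideas of Alon and Graur [2] and of Stromquist and Woodall [14].

Section 2 fixes the notation. Section 3 treats absolute robustness and contains the rounding results, which Section 4 carries over to min-max regret. Section 5 closes with an open problem.

## 2 Definitions and problem statement

Let $G=(V,E)$ be the interval graph of closed intervals $I_i=[a_i,b_i]$, $i\in V=\{1,\dots,n\}$. Without loss of generality, the $2n$ endpoints are distinct and are the integers $0,\dots,N$, where $N=2n-1$. Two vertices are then adjacent exactly when the interiors of their intervals meet. A *star forest* is a disjoint union of stars, single edges and isolated vertices included. Every star forest is an interval graph.

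We identify vertex sets with their incidence vectors and write $K$ for the family of independent sets. A lottery over $K$ matters only through its mean, which is a point of
$$P=\operatorname{conv}K=\Big\{x\ge 0:\ \sum_{i:\,t\in I_i}x_i\le 1\ \text{ for } t=0,\dots,N\Big\}.$$
The second equality holds because the constraint matrix has consecutive ones in each column and is thus totally unimodular.

The set $S$ consists of $k$ scenarios, listed explicitly in all computational statements. Scenario $s$ is a vector $w^s$ of non-negative integer weights. We write $F_s(x)=w^s\cdot x$ and $F_s^*=\max_{X\in K}F_s(X)$. Let $w_{\max}\ge1$ be the largest weight and let $r$ be the dimension of the linear span of the vectors $w^s$. Let $\tau_s$ be the sum of the $r-1$ largest entries of $w^s$, so that $\tau_s\le(r-1)w_{\max}$.

An algorithm *approximates a problem within additive error $\beta$* if it computes an interval of length $\beta$ that contains the optimal value. In particular, any algorithm that returns a solution whose value is within $\beta$ of the optimum does so.

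## 3 Absolute robustness

The absolute robustness problem and its randomized version are
$$\text{(AbRMWIS)}\qquad \mathrm{OPT}_A=\max_{X\in K}\min_{s\in S}F_s(X),\qquad \mathrm{LP}_A=\max_{x\in P}\min_{s\in S}F_s(x).$$
We begin with a limit on additive approximation. It relies on the *gap cover problem*, with parameters $\gamma$ and $h$:

> **Instance:** A set $\Omega$ of $p$ elements and a family $\mathcal E$ of $m$ subsets of size $h$. A *cover* is a subset of $\Omega$ that meets every member of $\mathcal E$. The smallest cover is promised to have size at most $\gamma p$ or at least $(1-\gamma)p$.
>
> **Question:** Is there a cover of size at most $\gamma p$?

For every $0<\gamma<1/2$ there is a constant $h$ for which this problem is NP-hard [4].

**Proposition 1.** *Let $0<\varepsilon<1$ be fixed. When $S$ is unbounded, it is NP-hard to approximate AbRMWIS within additive error $(1-\varepsilon)k\,w_{\max}$, and hence within $(1-\varepsilon)r\,w_{\max}$, even on star forests with 0/1 weights.*

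**Proof:** Take a gap cover instance with $\gamma=\varepsilon/3$, and put $R=\lceil (m+1)/\gamma\rceil$, $\ell=pR$ and $M=(h+1)\ell$. We use a scenario $0$, a scenario for each $e\in\mathcal E$, and a scenario $(\alpha,j)$ for each $\alpha\in\Omega$ and $1\le j\le R$. Thus $k=1+m+\ell\le(1+\gamma)\ell$. The graph has the following components, and all unspecified weights are zero.

- For each $\alpha$ there are $M$ disjoint edges, each with an *on* end and an *off* end. The on end has weight 1 in every scenario $e\ni\alpha$. The off end has weight 1 in every scenario $(\alpha,j)$.
- For each $(\alpha,j)$ there is a star. Its center has weight 1 in scenario $0$, and each of its $M$ leaves has weight 1 in scenario $(\alpha,j)$.
- There are $M-\ell$ isolated vertices of weight 1 in scenario $0$.

Suppose first that $C$ is a cover with $|C|\le\gamma p$. For $\alpha\in C$, select the on ends of $\alpha$ and the leaves of its $R$ stars. For $\alpha\notin C$, select the off ends and the centers. Select the isolated vertices as well. Scenario $0$ receives $M-R|C|$ and every other scenario receives at least $M$. Hence $\mathrm{OPT}_A\ge M-\gamma\ell$.

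Suppose next that all covers have size at least $(1-\gamma)p$, and assume that some $X\in K$ satisfies $F_s(X)>M-(1-\gamma)\ell$ for all $s$. In particular, $F_s(X)>M-\ell=h\ell$. Let $C$ be the set of elements with at least $\ell$ on ends in $X$. The inequalities for the scenarios $e$ show that $C$ is a cover. An element $\alpha\in C$ has at most $M-\ell$ off ends in $X$, so $X$ contains a leaf of each star $(\alpha,j)$ and misses its center. This gives $F_0(X)\le M-R|C|\le M-(1-\gamma)\ell$, a contradiction. Hence $\mathrm{OPT}_A\le M-(1-\gamma)\ell$.

The two bounds differ by $(1-2\gamma)\ell\ge\frac{1-2\gamma}{1+\gamma}k>(1-\varepsilon)k$. □

Our main result is the matching positive statement.

**Proposition 2.** *For every $x\in P$ there is an independent set $X$ such that*
$$F_s(X)\ge F_s(x)-\tau_s\qquad\text{for all } s\in S.$$

We first describe the splicing operation. Fix $\delta>0$ and a real weight vector $u\ge0$. For $t=0,\dots,N$, let $\varphi_u(t)$ be the largest $u$-weight of an independent set whose intervals lie in $[0,t]$. Extend $\varphi_u$ linearly between consecutive integers, and define the *length* of $[a,b]\subseteq[0,N]$ as
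$$|[a,b]|_u=\varphi_u(b)-\varphi_u(a)+\delta(b-a)/N.$$
The empty set has length zero. Length is additive, positive for $a<b$, and continuous in $(u,a,b)$. Since $I_i$ can be added to any independent set lying in $[0,a_i]$, we have
$$|I_i|_u\ge u_i,\qquad |[0,N]|_u=\varphi_u(N)+\delta.\tag{1}$$

Let $X^1,\dots,X^q\in K$ and $0=t_0\le t_1\le\dots\le t_q=N$. Their *splice* follows $X^j$ on $[t_{j-1},t_j]$ and counts each interval in proportion to the length that is used. Formally, it is the vector $y\in[0,1]^n$ given by
$$y_i=\sum_{j:\ i\in X^j}\frac{|I_i\cap[t_{j-1},t_j]|_u}{|I_i|_u}.\tag{2}$$
A splice need not belong to $P$.

**Lemma 1.** *The splice $y$ has the following properties.*

*(a) There is an $X\in K$ with $\sum_{i\notin X}y_i\le q-1$.*

*(b) If $u\cdot X^j\ge\varphi_u(N)-\delta$ for all $j$, then $u\cdot y\ge\varphi_u(N)-2q\delta$.*

**Proof:** Complete each $X^j$ to a tiling of $[0,N]$ by filling its gaps with dummy intervals of weight zero. A *piece* is an intersection $J\cap[t_{j-1},t_j]$ of positive length, where $J$ is a tile of the $j$th tiling. We call $J$ the *parent* of the piece. The *mass* of a piece is its length divided by that of its parent, and is at most 1. The pieces tile $[0,N]$, and $y_i$ is the total mass of the pieces with parent $I_i$.

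(a) Call a point where two pieces meet a *cut* if it is one of $t_1,\dots,t_{q-1}$, and a *joint* otherwise. The points $0$ and $N$ are also joints. If a piece starts or ends at a joint, then so does its parent.

Let $H$ be the segment between two consecutive joints. Suppose that it contains $c$ cuts, and hence $c+1$ pieces. The parent $J$ of its first piece starts at the left end of $H$, and the parent $J'$ of its last piece ends at the right end of $H$. There are two cases.

- If $J$ or $J'$ is contained in $H$, we *keep* one such parent. The other $c$ pieces have total mass at most $c$. This case applies whenever $c=0$.
- Otherwise $c\ge1$, and both $J$ and $J'$ contain $H$. The first and last pieces have total length at most $|H|_u$, while each of their parents has length at least $|H|_u$. Their masses therefore sum to at most 1. We keep nothing, and the $c+1$ pieces have total mass at most $c$.

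The kept tiles lie in different segments $H$, so those that are not dummies form an independent set $X$. The pieces whose parents are not kept have total mass at most the number of cuts, which is at most $q-1$.

(b) Define the *slack* of a tile as its length minus its weight. By (1), slacks are non-negative, and those of the $j$th tiling sum to $\varphi_u(N)+\delta-u\cdot X^j\le2\delta$. A piece contributes to $u\cdot y$ its own length minus its mass times the slack of its parent. Each tile of the $j$th tiling yields at most one piece, so $u\cdot y\ge|[0,N]|_u-2q\delta$. □

**Proof of Proposition 2:** Scenarios with $w^s=0$ can be discarded. Choose $\xi>0$ so small that none of the intervals $[F_s(x)-\xi,F_s(x))$ contains an integer, and put $\delta=\xi/(3rn\,w_{\max})$. Let $u^s=w^s/\|w^s\|_1$ and $Q=\operatorname{conv}\{u^s:s\in S\}$.

Number the scenarios so that $u^1,\dots,u^r$ are linearly independent. Since every $u^s$ has coordinate sum 1, the affine hull of $Q$ consists of the points $u^1+\sum_{j=2}^r\zeta_j(u^j-u^1)$. Subdivide this $(r-1)$-dimensional space by the standard triangulation [10] of the cubic grid of width $\delta/(2r)$ in the coordinates $\zeta_j$. Every simplex has at most $r$ nodes and $\ell_1$-diameter at most $\delta$.

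Let $v_1,\dots,v_L$ be the nodes of the simplices that meet $Q$, in lexicographic order. For each $j$, fix an $X^j\in K$ that maximizes $v_j\cdot X^j$. For $u\in Q$, let $\beta_j(u)$ be the barycentric coordinate of $u$ at $v_j$. These functions are continuous and sum to 1, and at most $r$ of them are positive at any point. If $\beta_j(u)>0$, then every $Y\in K$ satisfies
$$u\cdot(Y-X^j)\le(u-v_j)\cdot(Y-X^j)\le\delta.\tag{3}$$

Let $y(u)$ be the splice of $X^1,\dots,X^L$ at the points $t_j=N(\beta_1(u)+\dots+\beta_j(u))$, with lengths measured by $|\cdot|_u$. It is continuous in $u$, because the denominators in (2) are at least $\delta/N$. Sets with $\beta_j(u)=0$ contribute nothing, so $y(u)$ is a splice of at most $r$ sets, all of which satisfy (3). Lemma 1(b) and $x\in P$ give
$$u\cdot y(u)\ge\varphi_u(N)-2r\delta\ge u\cdot x-2r\delta.\tag{4}$$

Let $\Delta$ be the simplex of probability vectors on $S$. For $\theta\in\Delta$, put
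$$u(\theta)=\sum_{s}\theta_su^s,\qquad g_s(\theta)=u^s\cdot\big(y(u(\theta))-x\big).$$
By (4), $\theta\cdot g(\theta)\ge-2r\delta$ on $\Delta$. Let $f(\theta)$ be the Euclidean projection of $\theta-g(\theta)$ onto $\Delta$. The map $f$ is continuous, and for every unit vector $e_s$ it satisfies the projection inequality
$$\big(\theta-g(\theta)-f(\theta)\big)\cdot\big(e_s-f(\theta)\big)\le0.\tag{5}$$
By Brouwer's theorem, $f$ has a fixed point $\theta$. There (5) reads $g_s(\theta)\ge\theta\cdot g(\theta)$, and in particular
$$g_s(\theta)\ge-3r\delta\qquad\text{for all } s\in S.\tag{6}$$

Let $y=y(u(\theta))$. Multiplying (6) by $\|w^s\|_1\le n\,w_{\max}$ gives $F_s(y)\ge F_s(x)-\xi$. Let $X$ be the set given by Lemma 1(a). The entries of $y$ lie in $[0,1]$, and those outside $X$ sum to at most $r-1$, so $F_s(y)\le F_s(X)+\tau_s$. The integer $F_s(X)+\tau_s$ is thus at least $F_s(x)-\xi$. By the choice of $\xi$, it is at least $F_s(x)$. □

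**Corollary 1.** *We have $\mathrm{LP}_A-(r-1)w_{\max}\le\mathrm{OPT}_A\le\mathrm{LP}_A$. The optimal value of AbRMWIS can therefore be approximated within additive error $(r-1)w_{\max}$ in polynomial time.*

**Proof:** Apply Proposition 2 to an optimal solution of the linear program that defines $\mathrm{LP}_A$. □

**Proposition 3.** *For all $r\ge2$ and $M\ge1$, there is a star forest with 0/1 weights and $k=r$ linearly independent scenarios for which*
$$\mathrm{OPT}_A=0\qquad\text{and}\qquad\mathrm{LP}_A\ge\frac{(r-1)M}{M+r-1}.$$
*Hence the coefficient $r-1$ in Corollary 1 cannot be lowered.*

**Proof:** Take stars $1,\dots,r-1$ with $M$ leaves each, and scenarios $0,\dots,r-1$. The centers have weight 1 in scenario $0$, the leaves of star $j$ have weight 1 in scenario $j$, and all other weights are zero. An independent set that contains the center of star $j$ has $F_j=0$, and one that contains no center has $F_0=0$. The stated bound on $\mathrm{LP}_A$ is reached by selecting all leaves with probability $(r-1)/(M+r-1)$ and all centers otherwise. It tends to $r-1$ as $M$ grows. □

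These scenarios have disjoint supports, and for $M=r-1$ the gap is of order $\sqrt n$. The logarithmic bounds of [3] thus have no counterpart on interval graphs.

We now turn to finding the independent set.

**Proposition 4.** *Given an instance and a rational $x\in P$, the problem of finding a set $X$ as in Proposition 2 is in PPAD.*

**Proof:** We use the following result from [5]. Suppose that an instance specifies a map $f$ of a rational polytope into itself, that $f$ can be evaluated at rational points in polynomial time, and that it has a Lipschitz constant of polynomial bit length. Then finding $\theta$ with $\|f(\theta)-\theta\|_2\le\eta$, for $\eta$ given in binary, is in PPAD.

In the proof of Proposition 2, take $\xi=1/(2D)$, where $D$ is the least common denominator of the entries of $x$. Define each $X^j$ as the output of a fixed deterministic polynomial-time algorithm on the weights $v_j$. A simplex containing $u(\theta)$ is found by sorting the fractional parts of the grid coordinates. Only its at most $r$ nodes are needed to compute $y(u(\theta))$, so $f$ can be evaluated in polynomial time.

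On the part of $Q$ in one simplex, the points $t_j$ are affine in $u$, with coefficients of polynomial bit length. The function $\varphi_u(t)$ is 1-Lipschitz in $t$, and also in $u$ for the $\ell_1$-norm. The sum (2) has at most $r$ non-zero terms, with denominators at least $\delta/N$. Hence $y$ has a Lipschitz constant of polynomial bit length, uniformly over the simplices. By continuity, the same constant is valid on the convex set $Q$. Projection is non-expansive, so $f$ also has such a constant.

Let $\|f(\theta)-\theta\|_2\le\eta=\delta/(k+2)$. Since $|g_s|\le1$, inequality (5) gives
$$g_s(\theta)\ge f(\theta)\cdot g(\theta)-\sqrt2\,\eta\ge\theta\cdot g(\theta)-(\sqrt k+\sqrt2)\,\eta\ge-3r\delta.$$
This is (6), and the construction in Lemma 1(a) then produces $X$ in polynomial time. □

In contrast with Proposition 1, finding a solution within $(r-1)w_{\max}$ of the optimum is therefore not NP-hard unless NP = coNP [12]. With a larger loss, still bounded independently of $n$, we obtain a polynomial-time algorithm.

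**Proposition 5.** *Let $T=\lceil\min\{\log_2 n,\ r\log_2(2r)\}\rceil$. Given an instance and a rational $x\in P$, an independent set $X$ with*
$$F_s(X)\ge F_s(x)-(4T+2)\,r\,w_{\max}\qquad\text{for all } s\in S$$
*can be computed in polynomial time, also when $k$ and $r$ are unbounded.*

The proof uses the Hobby–Rice theorem [8]: for any $r$ integrable real functions on a segment, some $\pm1$-valued function with at most $r$ sign changes is orthogonal to all of them. The next lemma follows from it by a halving argument in the style of [14].

**Lemma 2.** *Let $\psi_0,\dots,\psi_r$ be step functions from $[0,B]$ to an $r$-dimensional real vector space, and let $\lambda$ be a probability vector. There is a step function $\pi:[0,B]\to\{0,\dots,r\}$ with at most $2r$ jumps such that*
$$\int_0^B\psi_{\pi(t)}(t)\,dt=\sum_j\lambda_j\int_0^B\psi_j(t)\,dt.$$

**Proof:** Call the left-hand side the *value* of $\pi$. The values attainable with at most $2r$ jumps form a compact set, so we may assume that all $\lambda_j$ are multiples of $2^{-d}$ for some $d$. The right-hand side is then the average value of a list of $2^d$ constant functions.

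Consider any list $\pi_1,\pi_1',\dots,\pi_q,\pi_q'$ with this average value and at most $2r$ jumps in total. Place the $q$ functions $\psi_{\pi_l(t)}(t)-\psi_{\pi'_l(t)}(t)$ one after another on $[0,qB]$ and apply the Hobby–Rice theorem. Exchange $\pi_l$ and $\pi'_l$ wherever the resulting sign is negative. The lists $(\pi_l)$ and $(\pi'_l)$ now have equal total value, so each has the required average. Every sign change creates at most two jumps, so the two lists have at most $4r$ jumps together, and one of them has at most $2r$. We continue with that list until one function remains. □

**Proof of Proposition 5:** We maintain an independent set $A$ of accepted vertices and a set $U$ of undecided vertices, such that no interval of $U$ meets an interval of $A$. The pair $(A,U)$ is *$t$-good* if some $z\in P$ with support in $U$ satisfies
$$F_s(A)+F_s(z)\ge F_s(x)-4tr\,w_{\max}\qquad\text{for all } s\in S.\tag{7}$$
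The pair $(\emptyset,V)$ is 0-good.

A *round* turns a $t$-good pair into a $(t+1)$-good pair $(A',U')$. It first computes a basic solution $z$ of (7), so that encoding lengths do not accumulate over the rounds. It then divides the line, at non-integer points, into $B$ consecutive *blocks*, each containing at most $\lceil|U|/B\rceil$ right endpoints of intervals of $U$. There are two kinds of rounds. Both use the standard fact that a point of an explicitly given polytope can be written as a convex combination of vertices in polynomial time.

*Short round.* This follows the approach of [2], with $B=4r$. Set $z_i=0$ for all intervals that cross a block boundary. Since $z\in P$, each scenario loses at most $w_{\max}$ per boundary. Within each block, write $z$ as a convex combination of independent sets.

Regard the coefficients of these combinations as non-negative variables. They satisfy one normalization equation per block, together with $r$ equations that fix all the values $F_s(z)$. A basic solution of this system has at most $B+r$ positive entries, so at most $r$ blocks use more than one set. Add the sets used in the other blocks to $A$, and let $U'$ consist of the intervals of $U$ contained in one of the exceptional blocks. The new pair is $(t+1)$-good, and
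$$|U'|\le r\lceil|U|/B\rceil\le\max\{|U|/2,\ r\}.$$

*Long round.* Let $\rho=\lceil n^{1/r}\rceil$ and $B=4r\rho$. By Carathéodory's theorem, we can compute independent sets $Y^0,\dots,Y^r\subseteq U$ and a probability vector $\lambda$ with $F_s(z)=\sum_j\lambda_jF_s(Y^j)$ for all $s$. On $[b-1,b)$, let $\psi_j$ be the vector, indexed by $S$, of the total weights of those intervals of $Y^j$ that end in block $b$. All these vectors lie in one $r$-dimensional space.

Take $\pi$ from Lemma 2, and call block $b$ *open* if $[b-1,b)$ contains a jump of $\pi$. There are at most $2r$ open blocks. In each of them, $\pi$ prescribes a convex combination of the sets $Y^j$. On each maximal run of other blocks, it prescribes a single $Y^j$. The open blocks and the runs divide the line into at most $4r+1$ regions.

Among the intervals of $Y^j$ that end in a given region, at most one is not contained in that region, and there is no such interval for the first region. Dropping these intervals therefore costs at most $4r\,w_{\max}$ in each scenario. For each run, add to $A$ the intervals of the prescribed $Y^j$ that lie in the run. Let $U'$ consist of the intervals of $U$ contained in an open block. The new pair is $(t+1)$-good, and
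$$|U'|\le2r\lceil|U|/B\rceil\le\max\{|U|/\rho,\ 2r\}.$$

We do not need to compute $\pi$. Instead, we try every choice of at most $2r$ open blocks and of one set $Y^j$ per run, and test the resulting pair by linear programming. Every choice obeys the bound on $|U'|$, and at least one is $(t+1)$-good. The number of choices is at most $(B+1)^{2r}(r+1)^{2r+1}\le(2r)^{O(r)}n^2$.

Algorithm 1 combines the two kinds of rounds.

> **Algorithm 1** Rounding a lottery
>
> 1. Set $(A,U)=(\emptyset,V)$.
> 2. If $n\ge(2r)^r$, perform $r$ long rounds. Otherwise perform $\lceil\log_2n\rceil$ short rounds.
> 3. Return $X=A$.

Long rounds are used only when their number of choices is polynomial in $n$, with an absolute exponent. In both cases there are at most $T$ rounds, after which $|U|\le2r$. Omitting $z$ from (7) thus costs at most a further $2r\,w_{\max}$. □

## 4 Min-max regret

For the second criterion, the deterministic and randomized problems are
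$$\text{(ReRMWIS)}\qquad\mathrm{OPT}_R=\min_{X\in K}\max_{s\in S}\big(F_s^*-F_s(X)\big),\qquad\mathrm{LP}_R=\min_{x\in P}\max_{s\in S}\big(F_s^*-F_s(x)\big).$$
The positive results of Section 3 hold scenario by scenario, so they apply directly.

**Corollary 2.** *We have $\mathrm{LP}_R\le\mathrm{OPT}_R\le\mathrm{LP}_R+(r-1)w_{\max}$. Finding an independent set with maximum regret at most $\mathrm{LP}_R+(r-1)w_{\max}$ is in PPAD, and one with maximum regret at most $\mathrm{LP}_R+O(r^2\log(2r))\,w_{\max}$ can be found in polynomial time.*

**Proof:** Compute the values $F_s^*$, solve the linear program that defines $\mathrm{LP}_R$, and apply Propositions 2, 4 and 5 to its solution. □

The negative results carry over by a padding construction.

**Lemma 3.** *Given an instance with 0/1 weights and $k\ge2$ scenarios, let $C=\max_sF_s^*$. In polynomial time, one can add disjoint stars with 0/1 weights so that the values $\mathrm{OPT}'_R$ and $\mathrm{LP}'_R$ of the enlarged instance satisfy*
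$$\mathrm{OPT}'_R=C-\mathrm{OPT}_A\qquad\text{and}\qquad\mathrm{LP}'_R\le C-\mathrm{LP}_A.$$

**Proof:** For each $s$, add $C-F_s^*$ stars with $C$ leaves each. The center of such a star has weight 1 in scenario $s$ only. Its leaves have weight 1 in all scenarios except $s$. Let $\Lambda_s$ be the total weight of all new leaves in scenario $s$. The optimum of scenario $s$ in the enlarged graph is $C+\Lambda_s$.

A point $x\in P$, extended by all new leaves, therefore has regret $C-F_s(x)\le C$ in scenario $s$. This proves $\mathrm{LP}'_R\le C-\mathrm{LP}_A$ and $\mathrm{OPT}'_R\le C-\mathrm{OPT}_A$.

For the reverse inequality, note that the regret in a scenario is a sum of non-negative terms, one for each component. A solution that contains a center added for $s$ thus has regret at least $C$ in every other scenario. A solution without new centers can be extended by all new leaves at no loss. Hence some optimal solution contains all new leaves, and $\mathrm{OPT}'_R=C-\mathrm{OPT}_A$. □

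**Proposition 6.** *Let $0<\varepsilon<1$ be fixed. When $S$ is unbounded, it is NP-hard to approximate ReRMWIS within additive error $(1-\varepsilon)k\,w_{\max}$, and hence within $(1-\varepsilon)r\,w_{\max}$, even on star forests with 0/1 weights.*

**Proof:** Apply Lemma 3 to the instances of Proposition 1. The number of scenarios does not change, and $C$ is computable in polynomial time. □

**Proposition 7.** *For every $r\ge2$, the supremum of $\mathrm{OPT}_R-\mathrm{LP}_R$ over star forests with 0/1 weights and $k=r$ linearly independent scenarios equals $r-1$.*

**Proof:** Corollary 2 gives the upper bound. For the lower bound, apply Lemma 3 to the instances of Proposition 3. The scenarios remain linearly independent, and $\mathrm{OPT}'_R-\mathrm{LP}'_R\ge\mathrm{LP}_A-\mathrm{OPT}_A$, which tends to $r-1$. □

## 5 Conclusions

On interval graphs with scenarios of rank $r$, the worst-case price of committing to one independent set is exactly $r-1$ times the largest weight, under either robustness criterion. The linear relaxation estimates the optimal value to that accuracy. When the number of scenarios is unbounded, no polynomial-time algorithm improves on this by a constant factor unless P = NP.

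One gap remains, between estimating the value and constructing a solution. A solution with loss $(r-1)w_{\max}$ can be found in PPAD, whereas our polynomial-time guarantee is $O(r^2\log(2r))\,w_{\max}$. We leave open whether a loss of $O(r)\,w_{\max}$ can be achieved in polynomial time.

## References

[1] R. Aharoni, N. Alon, E. Berger, M. Chudnovsky, D. Kotlar, M. Loebl, and R. Ziv. Fair representation by independent sets. In *A Journey Through Discrete Mathematics*, pages 31–58. Springer, 2017.

[2] N. Alon and A. Graur. Efficient splitting of necklaces. In *Proceedings of ICALP*, 2021. Full version: arXiv:2006.16613.

[3] S. Balasubramanian, B. Kalyanasundaram, and M. Velauthapillai. Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. arXiv:2612.47190, 2026.

[4] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34:1129–1146, 2005.

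[5] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39:2531–2597, 2010.

[6] D. Gale. The law of supply and demand. *Mathematica Scandinavica*, 3:155–169, 1955.

[7] F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146:525–554, 2014.

[8] C.R. Hobby and J.R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society*, 16:665–670, 1965.

[9] A. Kasperski and P. Zieliński. Complexity of the robust weighted independent set problems on interval graphs. *Optimization Letters*, 9:427–436, 2015.

[10] H.W. Kuhn. Some combinatorial lemmas in topology. *IBM Journal of Research and Development*, 4:518–524, 1960.

[11] A. Mastin, P. Jaillet, and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043, 2014.

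[12] N. Megiddo and C.H. Papadimitriou. On total functions, existence theorems and computational complexity. *Theoretical Computer Science*, 81:317–324, 1991.

[13] A. Saha, M. Pal, and T.K. Pal. Selection of programme slots of television channels for giving advertisement: A graph theoretic approach. *Information Sciences*, 177:2480–2492, 2007.

[14] W. Stromquist and D.R. Woodall. Sets on which several measures agree. *Journal of Mathematical Analysis and Applications*, 108:241–248, 1985.

[15] F. Talla Nobibon and R. Leus. Robust maximum weighted independent-set problems on interval graphs. *Optimization Letters*, 8:227–235, 2014.

[16] D. Weller. Fair division of a measurable space. *Journal of Mathematical Economics*, 14:5–17, 1985.
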